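\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NPP}{{\rm NP}\subseteq{\rm P/poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}

\title{Marginal regression with conditional odds ratios for many binary responses: a sharp computational threshold unless $\NPP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regression model in which each of many binary responses follows a marginal logistic regression, the pairwise conditional log odds ratios are linear in the predictors, and there are no higher-order interactions. We assume bounded predictors, $\ell_1$-bounded coefficient vectors, and a restricted eigenvalue condition on the design. Penalized likelihood estimates the association coefficients at the usual sparse rate for every fixed strength of association. Below a threshold, a convex estimator attains this rate in polynomial time. For a known association graph of maximum degree $d$ and log odds ratios bounded by $4b$, the threshold is $(d-1)\tanh b=1$, so the bivariate model is always below it. Above the threshold, unless $\NPP$, no polynomial-time procedure using polynomially many subjects can decide, for all well-conditioned designs, whether a given predictor affects a log odds ratio or only the marginal distributions. This holds even when every other coefficient is known, in which case a bounded number of subjects would suffice with unlimited computation. We prove an analogous threshold for an unknown graph. The log-linear parameterization has no such threshold.
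\end{abstract}

\section{Introduction}

When several categorical responses are recorded on each subject, a predictor may shift the individual responses, or it may change how they are associated. \citet{MR23} proposed a penalized likelihood method that sorts predictors into three groups: irrelevant, affecting only the marginal distributions, and affecting the log odds ratios. Their method uses a log-linear link, under which the marginal distributions are generally not logistic regressions. The link of \citet{MN89} expresses the classification more directly, since each marginal distribution and the log odds ratio has its own coefficient vector. Molstad and Rothman reported that optimization under this link was much harder, and left its penalized estimation for future work.

In this article, we determine when that difficulty can be removed for binary responses with pairwise conditional association. With two responses, bounded coefficients, and a well-behaved design, it always can. With many responses, it can be removed up to an explicit strength of association. Beyond that strength, and under a standard worst-case complexity assumption, no efficient method can classify the predictors for all well-conditioned designs.

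\subsection{Marginal model for a multivariate binary response}

Let $Y\in\{-1,1\}^G$, $G\ge2$, be the response, and let $x\in[-1,1]^p$ be the predictor vector, with $x_1=1$. Write $[n]=\{1,\dots,n\}$ and $T(y)=(y_uy_v)_{u<v}$. The Ising distribution with \emph{fields} $h$ and \emph{couplings} $\theta$ is
\begin{equation}\label{eq:ising}
P_{h,\theta}(y)=\exp\{h'y+\theta'T(y)-A(h,\theta)\},\qquad y\in\{-1,1\}^G,
\end{equation}
where $A$ is the log normalizing constant and $\theta_{uv}=\theta_{vu}$. The log odds ratio of $Y_u$ and $Y_v$ given the remaining responses is $4\theta_{uv}$. Conditional log odds ratios of this kind are the ones that \citet{MR23} penalize when $G>2$.

For every $\theta$ and $\mu\in(-1,1)^G$, exactly one field vector $h(\mu,\theta)$ gives \eqref{eq:ising} the mean $\mu$. It minimizes $A(h,\theta)-h'\mu$ and is smooth in $(\mu,\theta)$ \citep{BN78}. The \emph{marginal model} states that $(Y\mid x)$ has the Ising distribution with means and couplings
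\begin{equation}\label{eq:model}
\E(Y_u\mid x)=\tanh(x'\eta_u^*),\qquad \theta_{uv}(x)=x'\gamma^*_{uv}.
\end{equation}
This is the pairwise version of the model of \citet{FL93}. For $G=2$ it is the model of \citet{MN89}, with marginal logits $2x'\eta_1^*$ and $2x'\eta_2^*$ and log odds ratio $4x'\gamma_{12}^*$.

We collect the coefficient vectors as the columns of $\beta=(\eta,\gamma)$. The $m$th predictor affects the log odds ratios if the $m$th row of $\gamma^*$ is nonzero. It affects only the marginal distributions if that row is zero and the $m$th row of $\eta^*$ is not.

\subsection{Parametric restrictions}\label{sec:classes}

Fix positive rational constants $B$, $\omega$, and $b$, and an integer $d\ge1$. We always require $\|\eta_u\|_1\le B$ for all $u$, and we restrict the association in one of two ways.
\begin{itemize}
\item \textbf{Unknown graph.} The class $\mathcal B(\omega)$ requires $\sum_{v\ne u}\|\gamma_{uv}\|_1\le\omega$ for all $u$. Its \emph{branching number} is $\chi=\omega$.
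\item \textbf{Known graph.} For a graph $H$ on $[G]$ with degrees at most $d$, the class $\mathcal B_H(b)$ requires $\|\gamma_{uv}\|_1\le b$ on the edges of $H$ and $\gamma_{uv}=0$ elsewhere. Its branching number is $\chi=(d-1)\tanh b$. For this class we put $\omega=db$, so that $\mathcal B_H(b)\subseteq\mathcal B(\omega)$.
\end{itemize}
Both classes are convex. We write $\mathcal B$ for either one, and $\Gamma$ for the corresponding set of matrices $\gamma$.

Suppose $\beta^*$ has at most $s$ nonzero entries and the design satisfies a restricted eigenvalue condition. For every fixed $\chi$, penalized likelihood estimates $\gamma^*$ from $n$ subjects with squared error of order $s\log(npG)/n$ (Theorem \ref{thm:lik}). For $\chi<1$, a convex estimator has squared error of order $s\log(pG)/n$ and is computable in polynomial time (Theorems \ref{thm:convex} and \ref{thm:alg}). Our main result, Theorem \ref{thm:hard}, concerns $\chi>1$. Unless $\NPP$, no polynomial sample size then allows an efficient test to distinguish, for all well-conditioned designs, between two parameters that differ in a single log odds ratio coefficient.

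\subsection{Alternative parameterizations}

The log-linear link of \citet{MR23} and \citet{ZMR24}, restricted to pairwise interactions, replaces the first equation of \eqref{eq:model} by $h_u(x)=x'\eta_u^*$. At any one value of $x$ it uses the same family of distributions, and $\gamma^*$ has the same meaning. Under that link, $\gamma^*$ can be estimated in polynomial time for every fixed $\omega$ (Remark \ref{rem:loglin}). The threshold is therefore a cost of modeling the marginal distributions directly.

Another extension of the bivariate model uses the odds ratios of the two-way marginal tables \citep{GM95}. Its parameters cannot vary freely when $G>2$ \citep{QI06}. Penalized methods for marginal odds ratios were proposed by \citet{GY12} and \citet{EL14}. Our bivariate result applies to such odds ratios one pair of binary responses at a time. Our hardness result does not apply to them.

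\subsection{Related work on Ising models}

The equation $(d-1)\tanh b=1$ defines the uniqueness threshold on the $d$-regular tree. It separates easy from hard cases of approximating the normalizing constant \citep{Weitz06,ZLB11,SS14,GSV16}. \citet{BM09} observed that several estimation algorithms also fail once long-range correlations appear. However, \citet{Bresler15}, \citet{VMLC16}, \citet{KM17}, and \citet{WSD19} showed that estimation from identically distributed samples is efficient for any fixed bound on the fields and on $\sum_v|\theta_{uv}|$.

Estimation is known to be hard when only the sufficient statistics are retained \citep{BGS14,Montanari15}. Those results show that the map from means to fields is hard to compute. They do not rule out an estimator that avoids this map by using the complete data, as pseudolikelihood does under the log-linear link. \citet{RV26} found a computational transition for a different task, that of learning to generate new samples. To our knowledge, no earlier work gives a computational threshold for estimation in \eqref{eq:model} from complete data. Like \citet{ZWJ14} in sparse linear regression, we assume ${\rm NP}\not\subseteq{\rm P/poly}$ and take the worst case over designs. This assumption says that satisfiability has no circuits of polynomial size, and it holds unless the polynomial hierarchy collapses.

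\section{Penalized estimation of the marginal model}\label{sec:est}

We observe one response vector $Y_i$ at each of $x_1,\dots,x_n$. Let $X=(x_1,\dots,x_n)'$ and let $\mathcal L(\beta)$ be the likelihood. For a matrix, $\|\cdot\|_0$ counts the nonzero entries and $\|\cdot\|_1$ sums their absolute values. Fix $\alpha\in(0,1)$ and put
$$r_n=\{\log(2pG/\alpha)/n\}^{1/2},\qquad \ell=\log\{4(B+\omega+1)npG^3/\alpha\}.$$

Our first estimator is a statistical benchmark. Let $\mathcal N$ be the set of $\beta\in\mathcal B$ whose entries are integer multiples of $1/(nG)$, and define
\begin{equation}\label{eq:lik}
\tilde\beta=(\tilde\eta,\tilde\gamma)\in\argmin_{\beta\in\mathcal N}\{-\log\mathcal L(\beta)+4\ell\|\beta\|_0\}.
\end{equation}

Our second estimator solves only convex problems. We first fit the marginal regressions,
\begin{equation}\label{eq:stage1}
\hat\eta_u\in\argmin_{\|a\|_1\le B}\Big[\frac1n\sum_{i=1}^n\{\log\cosh(x_i'a)-Y_{iu}x_i'a\}+\lambda_1\|a\|_1\Big],\qquad u\in[G].
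\end{equation}
We then set $\hat\mu_{iu}=\tanh(x_i'\hat\eta_u)$ and $\hat T_{i,uv}=(Y_{iu}-\hat\mu_{iu})(Y_{iv}-\hat\mu_{iv})+\hat\mu_{iu}\hat\mu_{iv}$. With
$$F(\mu,\theta)=\min_h\{A(h,\theta)-h'\mu\},$$
we estimate the association coefficients by
\begin{equation}\label{eq:stage2}
\hat\gamma\in\argmin_{\gamma\in\Gamma}\Big[\frac1n\sum_{i=1}^n\{F(\hat\mu_i,\gamma'x_i)-x_i'\gamma\hat T_i\}+\lambda_2\|\gamma\|_1\Big].
\end{equation}
The function $F$ is convex in $\theta$, being a partial minimum of a jointly convex function. Losses of this form are used in inverse entropic optimal transport \citep{DG14,APP24}. The centering in $\hat T_i$ keeps the errors in the $G$ marginal fits from being amplified across the $\binom G2$ pairs. Throughout, $\hat\beta=(\hat\eta,\hat\gamma)$ denotes any feasible solution whose objective values in \eqref{eq:stage1} and \eqref{eq:stage2} are within $1/(nG)$ of the minima.

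\section{Statistical properties}\label{sec:stat}

We treat the predictors as non-random and make two assumptions.
\begin{itemize}
\item[] \textbf{A1.} The $Y_i$ are independent and follow \eqref{eq:model}, with $\beta^*\in\mathcal B$ and $\|\beta^*\|_0\le s$ for some $s\ge1$.
\item[] \textbf{A2.} The entries of $X$ lie in $[-1,1]$, and for a constant $\kappa>0$,
$$\|Xa\|_2^2/n\ge\kappa\|a\|_2^2-4r_n\|a\|_1^2\quad\text{for all }a\in\mathbb R^p.$$
\end{itemize}
Assumption A2 permits $p>n$. By Hoeffding's inequality, it holds with probability at least $1-\alpha$ if the $x_i\in[-1,1]^p$ are independent with $\E x_ix_i'\succeq\kappa I$. We need no assumption on the Hessian of the likelihood.

\begin{theorem}\label{thm:lik}
Under A1 and A2, there is a constant $C$, depending only on $(B,\omega,\kappa)$, such that
$$\|\tilde\gamma-\gamma^*\|_F^2\le C\,\frac{s\log(npG/\alpha)}{n}$$
with probability at least $1-\alpha$.
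\end{theorem}

\begin{theorem}\label{thm:convex}
Suppose A1 and A2 hold. Let $\Psi=(1-\chi)^{-3}$ if $\chi<1$, and $\Psi=G^2$ otherwise. There are constants $c_1,c_2,C$, depending only on $(B,\omega,\kappa)$, such that if $\lambda_1=c_1r_n$ and $\lambda_2=c_2r_n$, then
$$\|\hat\eta-\eta^*\|_F^2\le C\,\frac{s\log(2pG/\alpha)}{n},\qquad
\|\hat\gamma-\gamma^*\|_F^2\le C\Psi^2\,\frac{s\log(2pG/\alpha)}{n}$$
with probability at least $1-\alpha$.
\end{theorem}

Neither bound involves the number $2^G$ of response categories. If every nonzero row of $\eta^*$ and $\gamma^*$ has norm more than twice the square root of the corresponding bound in Theorem \ref{thm:convex}, thresholding the rows of $\hat\beta$ classifies all predictors correctly. In the bivariate model, $H$ is a single edge and $\chi=0$ for every $b$.

For comparison, the argument of \citet{WSD19} extends directly to the log-linear link.

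\begin{remark}\label{rem:loglin}
Suppose A1 and A2 hold with the first equation of \eqref{eq:model} replaced by $h_u(x)=x'\eta_u^*$. For every $\omega$, $G$ constrained logistic regressions estimate each $\gamma^*_{uv}$ with squared Euclidean error at most $Cr_n$, simultaneously with probability at least $1-\alpha$.
\end{remark}

\section{Computation}\label{sec:comp}

\subsection{Polynomial-time computation below the threshold}

The gradient of $F$ in $\theta$ is the mean of $T(Y)$ at the fields $h(\mu,\theta)$, and those fields solve a convex problem with gradient $\E Y-\mu$. We can therefore solve \eqref{eq:stage2} by two nested projected subgradient methods, provided we can approximate first and second moments of \eqref{eq:ising}.

\begin{theorem}\label{thm:alg}
Suppose $\chi<1$ or $\mathcal B=\mathcal B(1)$. With the tuning parameters of Theorem \ref{thm:convex}, a randomized algorithm computes $\hat\beta$ with probability at least $1-\alpha$, in time polynomial in $n$, $p$, $G$, $\log(1/\alpha)$, and the bit length of $X$. The polynomial may depend on $(B,\omega,b,d,\kappa)$.
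\end{theorem}

\subsection{Hardness above the threshold}

Call a design \emph{regular} if $X\in\{-1,1\}^{n\times p}$, its first column is all ones, and $X'X/n\succeq I/2$. Call $(\beta^0,\beta^1)$ a \emph{$\theta_0$-pair} if the following hold.
\begin{itemize}
\item[(i)] Both belong to $\mathcal B_H(b)$ for one graph $H$ with degrees at most $d$.
\item[(ii)] Under $\beta^0$, the second predictor affects only the marginal distributions.
\item[(iii)] $\beta^1$ equals $\beta^0$, except that the coefficient of the second predictor in $\gamma_{12}$ is $\theta_0$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Let $(d-1)\tanh b>1$ and $B>0$. There is a constant $\theta_0\in(0,b]$, depending only on $(B,b,d)$, with the following property. Suppose that for some integer $a\ge3$, every $\theta_0$-pair with $G$ sufficiently large has a test for $n=(pG)^a$ subjects such that
\begin{itemize}
\item[(a)] the test is a randomized Boolean circuit of size at most $n^a$ with input $(X,Y_1,\dots,Y_n)$;
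\item[(b)] for each $\iota\in\{0,1\}$ and every regular design, it returns $\iota$ with probability at least $2/3$ under $\beta^\iota$.
\end{itemize}
Then $\NPP$.
\end{theorem}

The test may depend arbitrarily on the pair, so the graph and all other coefficients are known. The constant $B$ may be arbitrarily small, and in our construction each marginal regression involves at most one predictor besides the intercept. In contrast, by \eqref{eq:affinity} below, the two error probabilities of the likelihood ratio test for a $\theta_0$-pair sum to at most $e^{-cn}$, where $c>0$ does not depend on $p$ or $G$. A bounded number of subjects is thus enough statistically.

The proof exploits the fact that the fields in \eqref{eq:model} depend implicitly on all of $x$. We encode several Boolean formulas in $x$ and make three of the fields depend on the numbers of satisfiable formulas in two groups. A response vector reveals a satisfying assignment of only one formula. To an observer who cannot solve the others, these fields act as a random effect, and we show that this random effect can be exactly confounded with $\theta_{12}$.

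\subsection{Summary and limitations}

Call a class \emph{tractable} if there are randomized circuits of size polynomial in $(n,p,G)$ with the following property. Once $n$ exceeds a fixed polynomial in $(p,G,1/\epsilon)$, they estimate every $\beta^*$ in the class within Frobenius distance $\epsilon$, with probability at least $2/3$, for every regular design. For known graphs, the polynomials must be common to all $H$ with degrees at most $d$.

\begin{corol}\label{cor:dich}
Each class of Section \ref{sec:classes} is tractable if $\chi<1$, and $\mathcal B(1)$ is tractable. If $\chi>1$, the class is tractable if and only if $\NPP$.
\end{corol}

The complexity assumption in Theorem \ref{thm:hard} is therefore necessary. Three limitations remain. First, the lower bound is a worst case over designs. The hard designs have independent rows with $\E x_ix_i'=I$, but their distribution is chosen adversarially and differs between the two hypotheses. We do not prove hardness for a fixed, known predictor distribution. Second, we leave the case $\chi=1$ open for known graphs. Third, the constants in Section \ref{sec:stat} grow exponentially in $B+\omega$.

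\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\appendix

\section{Proofs of results in Section \ref{sec:stat}}

\subsection{Main proofs}\label{sec:statmain}

Below, $c$ and $C$ are positive constants that may change between lines. Let $R=B+\omega$. The identity $\mu_u=\E\tanh(h_u+\sum_v\theta_{uv}Y_v)$ gives
\begin{equation}\label{eq:field}
|h_u(\mu,\theta)|\le|\artanh\mu_u|+\sum_{v\neq u}|\theta_{uv}|.
\end{equation}
Hence all fields arising from $\mathcal B$ lie in $[-R,R]$. We use two lemmas, which are proved in Section \ref{sec:statlem}.

\begin{lemma}\label{lem:curv}
Suppose $\|h\|_\infty\le R$ and $\max_u\sum_v|\theta_{uv}|\le R$, and let $C_R=4e^{32R}$. Under $P_{h,\theta}$, for all vectors $a$ and $z$,
$$\Var\{a'Y+z'T(Y)\}\ge\|z\|_2^2/C_R,\qquad \Var(a'Y)\ge\|a\|_2^2/C_R.$$
\end{lemma}

\begin{lemma}\label{lem:third}
If $\theta=\gamma'x$ with $\gamma\in\Gamma$ and $x\in[-1,1]^p$, then for all $h\in\mathbb R^G$ and $u\in[G]$,
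$$\sum_{v,v'}\Big|\frac{\partial^3A(h,\theta)}{\partial h_u\partial h_v\partial h_{v'}}\Big|\le17\Psi.$$
\end{lemma}

Take two parameter values satisfying the conditions of Lemma \ref{lem:curv}. The lemma bounds from below the second derivative of $A$ along the segment joining them. Comparing $A$ at the midpoint with its average at the endpoints gives
\begin{equation}\label{eq:affinity}
\sum_y\{P_{h,\theta}(y)P_{\bar h,\bar\theta}(y)\}^{1/2}\le\exp\{-\|\theta-\bar\theta\|_2^2/(8C_R)\}.
\end{equation}
Also, if every column of a matrix $\Delta$ has $\ell_1$-norm at most $2R$, then A2 gives
\begin{equation}\label{eq:RE}
\|X\Delta\|_F^2/n\ge\kappa\|\Delta\|_F^2-8Rr_n\|\Delta\|_1.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:lik}.} We use the complexity penalty argument of \citet{BC91}. At most $(2RnpG^3)^j\le(e^\ell/2)^j$ elements of $\mathcal N$ have $j$ nonzero entries, so $\sum_{\mathcal N}e^{-\ell\|\beta\|_0}\le2$. Apply Markov's inequality to $\{\mathcal L(\beta)/\mathcal L(\beta^*)\}^{1/2}$, use \eqref{eq:affinity}, and take a union bound. With probability at least $1-\alpha$, every $\beta\in\mathcal N$ satisfies
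\begin{equation}\label{eq:BC}
\frac{\|X(\gamma-\gamma^*)\|_F^2}{4C_R}\le\log\frac{\mathcal L(\beta^*)}{\mathcal L(\beta)}+2\ell\|\beta\|_0+2\log(2/\alpha).
\end{equation}

Round $\beta^*$ toward zero to obtain $\beta^\circ\in\mathcal N$, with $\|\beta^\circ\|_0\le s$ and $\|\beta^\circ-\beta^*\|_1\le s/(nG)$. Differentiating the mean constraint gives $dh=\Cov(Y)^{-1}\{d\mu-\Cov(Y,T)\,d\theta\}$. By Lemma \ref{lem:curv}, $\|dh\|_1\le C_RG(\|d\mu\|_1+\|d\theta\|_1)$. Since $|d\log P_{h,\theta}(y)|\le2(\|dh\|_1+\|d\theta\|_1)$, we obtain $\log\{\mathcal L(\beta^*)/\mathcal L(\beta^\circ)\}\le Cs$.

Let $\Delta=\tilde\gamma-\gamma^*$. Comparing $\tilde\beta$ with $\beta^\circ$ in \eqref{eq:lik} and using \eqref{eq:BC},
$$\|X\Delta\|_F^2/(4C_R)+2\ell\|\tilde\beta\|_0\le Cs+4\ell s+2\ell\le C\ell s.$$
Thus $\|\Delta\|_0\le Cs$ and $\|\Delta\|_1\le C\sqrt s\|\Delta\|_F$. The result follows from \eqref{eq:RE} and $r_n^2\le\ell/n$. $\blacksquare$\medskip

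\noindent\textbf{Proof of Theorem \ref{thm:convex}.} Let $\mu_i=\E Y_i$ and $\varepsilon_i=Y_i-\mu_i$. With probability at least $1-\alpha$, the quantities
\begin{gather*}
\Big|\frac1n\sum_ix_{im}\varepsilon_{iu}\Big|,\qquad
\Big|\frac1n\sum_ix_{im}(\varepsilon_{iu}\varepsilon_{iv}-\E\varepsilon_{iu}\varepsilon_{iv})\Big|,\qquad
\sup_{\|a\|_1\le B}\Big|\frac1n\sum_ix_{im}\varepsilon_{iu}\tanh(x_i'a)\Big|
\end{gather*}
are at most $Cr_n$ for all $m,u,v$. For the first two this is Hoeffding's inequality and a union bound. For the third, symmetrization and the contraction inequality \citep[Theorem 4.12]{LT91} bound the expectation by $CB\{\log(2p)/n\}^{1/2}$, and McDiarmid's inequality bounds the deviation. We work on this event.

Both stages reduce to one inequality. Let $\Delta$ be the error in $\hat\eta$ or in $\hat\gamma$, let $S$ be the support of the true matrix, and let $Q=\|X\Delta\|_F^2/n$. Suppose that for some $W\ge0$,
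\begin{equation}\label{eq:basic}
cQ\le C_1r_n\|\Delta\|_1+\lambda(2\|\Delta_S\|_1-\|\Delta\|_1)+W\sqrt Q+1/n.
\end{equation}
Bound $W\sqrt Q$ by $cQ/2+W^2/(2c)$, and apply \eqref{eq:RE} to half of the remaining $cQ/2$. If $\lambda\ge(C_1+2cR)r_n$, we find that
$$\tfrac c4(Q+\kappa\|\Delta\|_F^2)\le2\lambda\sqrt s\|\Delta\|_F+W^2/(2c)+1/n,$$
and hence
\begin{equation}\label{eq:basic2}
Q+\|\Delta\|_F^2\le C(s\lambda^2+W^2+1/n).
\end{equation}

Consider the first stage. On $[-B,B]$ the second derivative of $\log\cosh$ is bounded below, so $\Delta_u=\hat\eta_u-\eta_u^*$ satisfies
$$c\|X\Delta_u\|_2^2/n\le Cr_n\|\Delta_u\|_1+\lambda_1(\|\eta_u^*\|_1-\|\hat\eta_u\|_1)+1/(nG).$$
Summing over $u$ gives \eqref{eq:basic} with $W=0$. Fixing $c_1$ large enough proves the bound for $\hat\eta$. Let $\delta_i=\hat\mu_i-\mu_i$. Since $\tanh$ is $1$-Lipschitz, \eqref{eq:basic2} and the last display also give
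\begin{equation}\label{eq:delta}
\frac1n\sum_i\|\delta_i\|_2^2\le Csr_n^2,\qquad \max_u\frac1n\sum_i\delta_{iu}^2\le Cr_n.
\end{equation}

Consider the second stage. We have $\nabla_\theta F=\E T(Y)$ and, by Lemma \ref{lem:curv},
$$z'\nabla_\theta^2F\,z=\min_a\Var\{a'Y+z'T(Y)\}\ge\|z\|_2^2/C_R.$$
The loss in \eqref{eq:stage2} therefore exceeds its linear approximation at $\gamma^*$ by at least $Q/(2C_R)$.

Let $V(\mu,\theta)=\{\Cov(Y_u,Y_v)\}_{u<v}$, computed under the Ising distribution with mean $\mu$ and couplings $\theta$. Put $\theta_i=\gamma^{*\prime}x_i$. The gradient of the loss at $\gamma^*$ is $n^{-1}\sum_ix_i(a_i+z_i)'$, where
\begin{align*}
a_i&=V(\hat\mu_i,\theta_i)-V(\mu_i,\theta_i),\\
z_{i,uv}&=(\E\varepsilon_{iu}\varepsilon_{iv}-\varepsilon_{iu}\varepsilon_{iv})+\varepsilon_{iu}\delta_{iv}+\delta_{iu}\varepsilon_{iv}-\delta_{iu}\delta_{iv}.
\end{align*}
By our event and \eqref{eq:delta}, every entry of $n^{-1}\sum_ix_iz_i'$ is at most $Cr_n$ in absolute value.

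Next, $\partial V/\partial\mu=M\Cov(Y)^{-1}$, where $M_{uv,v'}=\partial^3A/\partial h_u\partial h_v\partial h_{v'}$. By Lemma \ref{lem:third}, all absolute row and column sums of $M$ are at most $17\Psi$, so its operator norm is too. Lemma \ref{lem:curv} then gives $\|a_i\|_2\le17C_R\Psi\|\delta_i\|_2$. By the Cauchy--Schwarz inequality, \eqref{eq:basic} holds with $W^2=n^{-1}\sum_i\|a_i\|_2^2\le C\Psi^2sr_n^2$. Fixing $c_2$ large enough and applying \eqref{eq:basic2} completes the proof. $\blacksquare$\medskip

\noindent\textbf{Proof of Remark \ref{rem:loglin}.} Fix $u$ and let $Z_i$ stack $x_i$ and the vectors $Y_{iv}x_i$, $v\ne u$. Given $Z_i$, the mean of $Y_{iu}$ is $\tanh(Z_i'a^*)$, where $a^*$ stacks $\eta_u^*$ and the $\gamma_{uv}^*$. Fit this regression by maximum likelihood over $\|a\|_1\le R$, and let $\Delta$ be the error. By Hoeffding's inequality, the score and the Gram matrix are entrywise within $Cr_n$ of their means, for all $u$, with probability at least $1-\alpha$. Since $\|\Delta\|_1\le2R$, the score bound gives $n^{-1}\sum_i(Z_i'\Delta)^2\le Cr_n$. The same bound then holds with the Gram matrix replaced by its mean. By Lemma \ref{lem:curv}, the latter quadratic form is at least $\sum_v\|X\Delta_{uv}\|_2^2/(nC_R)$. Now apply A2. $\blacksquare$

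\subsection{Proofs of lemmas in Section \ref{sec:statmain}}\label{sec:statlem}

Variance lower bounds related to Lemma \ref{lem:curv} appear in \citet{DDDK21}. Our proof uses inverse conditional probability weights, in the spirit of \citet{VMLC16}.\medskip

\noindent\textbf{Proof of Lemma \ref{lem:curv}.} Write $y^S=\prod_{u\in S}y_u$ and expand functions as $f=\sum_S\hat f(S)y^S$. Define
$$\partial_Sf=2^{-|S|}\sum_{y_S}y^Sf(y)=\sum_{S'\supseteq S}\hat f(S')y^{S'\setminus S},\qquad \|f\|_*=\sum_S2^{|S|}|\hat f(S)|.$$
The norm $\|\cdot\|_*$ is submultiplicative, and $\sum_S|\partial_Sf|\le\|f\|_*$ at every point.

For $|S|\in\{1,2\}$ let $\psi_S(y)=2^{-|S|}y^S/P_{h,\theta}(y_S\mid y_{S^c})$. Conditioning on $Y_{S^c}$ shows that $\E(\psi_Sf)=\E(\partial_Sf)$ for every $f$. In particular, $\E\psi_S=0$. The reciprocal of the conditional probability is a sum of at most four exponentials. Each exponent is a polynomial of degree at most two whose absolute coefficients sum to at most $8R$. Hence $\|\psi_S\|_*\le4e^{32R}$, and
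$$\sum_{S'}|\E(\psi_S\psi_{S'})|=\sum_{S'}|\E(\partial_{S'}\psi_S)|\le C_R,$$
where $S'$ ranges over sets of size one or two. The covariance matrix of the $\psi_S$ thus has operator norm at most $C_R$.

For $f=a'y+z'T(y)$ we have $\partial_{\{u,v\}}f=z_{uv}$, so
$$\|z\|_2^2=\Cov\Big(f,\sum_{u<v}z_{uv}\psi_{\{u,v\}}\Big)\le\{C_R\Var(f)\}^{1/2}\|z\|_2.$$
For $f=a'y$, use $\sum_ua_u\psi_{\{u\}}$ in the same way. $\blacksquare$\medskip

\noindent\textbf{Proof of Lemma \ref{lem:third}.} Each term is a third central moment and has absolute value at most $2$. This settles the case $\chi\ge1$.

For $\chi<1$ we use the recursion of \citet{Weitz06}. Let $\zeta_u=\artanh(\E Y_u)$, and list the neighbors of $u$ as $v_1,v_2,\dots$. Form a model without $u$ by adding $\theta_{uv_l}$ to the field of $v_l$ for $l<j$ and subtracting it for $l>j$. Let $\zeta^{(j)}$ be the value of $\artanh(\E Y_{v_j})$ in that model. Switching $y_u$ from $-1$ to $1$ on one edge at a time and telescoping gives
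\begin{equation}\label{eq:weitz}
\zeta_u=h_u+\sum_j\phi_j(\zeta^{(j)}),\qquad \phi_j(\zeta)=\artanh(\tanh\theta_{uv_j}\tanh\zeta).
\end{equation}
Differentiation shows that $|\phi_j'|\le\tanh|\theta_{uv_j}|$ and $|\phi_j''|\le2|\phi_j'|$. The sum of the $\tanh|\theta_{uv_j}|$ is at most $2$ in the first call of the recursion. It is at most $\chi$ in every later call, because the current response has then lost a neighbor.

Let $D_1$ and $D_2$ be the sums of the absolute first and second partial derivatives of $\zeta$ with respect to $h$. Induction on the number of responses gives $D_1\le(1-\chi)^{-1}$ and $D_2\le2(1-\chi)^{-3}$ in every later call, since
$$1+\frac{\chi}{1-\chi}=\frac1{1-\chi},\qquad \chi\Big\{\frac2{(1-\chi)^3}+\frac2{(1-\chi)^2}\Big\}\le\frac2{(1-\chi)^3}.$$
In the first call, $D_1\le3(1-\chi)^{-1}$ and $D_2\le8(1-\chi)^{-3}$. Because $\partial A/\partial h_u=\tanh\zeta_u$, the sum in the lemma is at most $D_2+D_1^2\le17\Psi$. $\blacksquare$

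\section{Proofs of Theorem \ref{thm:alg} and Corollary \ref{cor:dich}}

\noindent\textbf{Proof of Theorem \ref{thm:alg}.} We first show that first and second moments can be approximated within $\epsilon$ in time polynomial in $G$ and $1/\epsilon$.

For a known graph with $\chi<1$, truncate \eqref{eq:weitz} at depth $O\{\log(1/\epsilon)\}$. Each $|\phi_j|$ is at most $b$, and errors contract by the factor $\chi$ at every level below the first. This gives the first moments in polynomial time. Conditioning on $Y_v$ deletes $v$ and shifts some fields, so it also gives the second moments.

For $\mathcal B(\omega)$ with $\omega<1$, changing $y_v$ changes the conditional probability of $Y_u=1$ by at most $|\theta_{uv}|$. By path coupling \citep{BD97}, the random-scan Gibbs sampler is within total variation distance $G\exp\{-(1-\omega)I/G\}$ of its target after $I$ steps. Averages of independent runs give the moments, with exponentially small failure probability. For $\omega=1$, first multiply $\theta$ by $1-\epsilon/G$. This changes every probability by a factor of at most $e^{\epsilon}$.

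Now consider a convex function with Lipschitz constant $K$ on a convex set of diameter $D$. Suppose subgradients are available with Euclidean error $\epsilon\le K$. After $I$ projected subgradient steps, the averaged iterate has excess objective value $O(KD/\sqrt I+D\epsilon)$.

Apply this to $A(h,\theta)-h'\mu$ on $[-R,R]^G$, which contains the minimizer by \eqref{eq:field}. The function is strongly convex there by Lemma \ref{lem:curv}. We thus obtain $h(\mu,\theta)$, and then $\nabla_\theta F=\E T(Y)$, to any inverse polynomial accuracy. Apply the same method to \eqref{eq:stage1} and \eqref{eq:stage2}. All Lipschitz constants and diameters are polynomially bounded. After auxiliary variables are introduced for the absolute values, each projection is a convex quadratic program of polynomial size. $\blacksquare$\medskip

\noindent\textbf{Proof of Corollary \ref{cor:dich}.} Regular designs satisfy A2 with $\kappa=1/2$, and we may take $s=pG^2$. Theorems \ref{thm:convex} and \ref{thm:alg} give the first statement.

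With an NP oracle, a randomized polynomial-time algorithm approximates any sum over $\{-1,1\}^G$ of efficiently computable nonnegative weights within a factor $1+\epsilon$ \citep{Stock83}. If $\NPP$, moments can therefore be approximated by circuits of polynomial size for every $\omega$. The preceding proof then computes $\hat\beta$, and Theorem \ref{thm:convex} with $\Psi=G^2$ gives tractability.

Conversely, an estimator with error at most $\theta_0/3$ yields the test in Theorem \ref{thm:hard} once $a$ is large enough. This covers known graphs. If $\omega>1$, choose $d$ so large that $(d-1)\tanh(\omega/d)>1$, and use $\mathcal B_H(\omega/d)\subseteq\mathcal B(\omega)$. $\blacksquare$

\section{Proof of Theorem \ref{thm:hard}}

\subsection{Main proof}\label{sec:hardmain}

Throughout, $(d-1)\tanh b>1$, so $d\ge3$. We state three lemmas and deduce the theorem from them. The first restates a known result on the gadgets introduced by \citet{Sly10} and analyzed for the Ising model by \citet{GSV16}.

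\begin{lemma}[\citealp{Cai16}, Lemma 9]\label{lem:gadget}
There is $m_0\in(0,1)$, depending only on $(b,d)$, with the following property. For every integer $\bar t\ge1$ and $\epsilon\in(0,1)$, there is a graph of size polynomial in $\bar t/\epsilon$ and with degrees at most $d$, which has $\bar t$ \emph{terminals} of degree at most $d-1$. With coupling $b$ on each edge and zero fields, every terminal configuration $\tau$ has probability within a factor $e^{\pm\epsilon}$ of
$$\tfrac12\{Q_1(\tau)+Q_{-1}(\tau)\},\qquad Q_U(\tau)=\prod_j\frac{1+m_0U\tau_j}2.$$
\end{lemma}

The cited lemma concerns antiferromagnetic systems on bipartite graphs. To obtain this form, take both edge weights equal to $e^{-2b}$ and the vertex weight equal to one. Reverse the spins on one side and keep the terminals on the other. The two terminal probabilities $q^\pm$ of that lemma do not depend on $\epsilon$, and every terminal has mean zero. Hence $q^++q^-=1$, and $m_0=q^+-q^-$.

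We will repeatedly sum out a response that has two neighbors. For $\tau,\tau'\in\{-1,1\}$,
\begin{equation}\label{eq:sumout}
\sum_{y=\pm1}\exp\{y(h+b\tau+b\tau')-f(h)(\tau+\tau')\}\ \propto\ \exp\{J(h)\tau\tau'\},
\end{equation}
where the constant of proportionality depends only on $h$ and $b$, and
$$f(h)=\frac14\log\frac{\cosh(h+2b)}{\cosh(h-2b)},\qquad J(h)=\frac14\log\Big(1+\frac{\sinh^22b}{\cosh^2h}\Big).$$
Note that $|f|\le b$ and $0<J(B)<J(0)<b$.

Let $\mu_0=\tanh B$ and $\rho_0=m_0^2\tanh^2b$. For $\nu\in(-1,1)$, $\theta\in\mathbb R$, and $\rho\in(0,1)$, define a distribution of $(w,y_1,y_2,y_3)\in\{-1,1\}^4$ by
\begin{equation}\label{eq:q}
q_{\nu,\theta,\rho}\propto(1+\nu w)(1+\rho wy_1y_2)\exp\{\theta y_1y_2+y_3(h+by_1+by_2)-f(h)(y_1+y_2)\},
\end{equation}
where $h=h(\nu,\theta,\rho)$ is chosen so that $y_3$ has mean $\mu_0$.

To see that $h$ is well defined, sum out $w$. This leaves an Ising distribution on three responses with couplings $\theta+\artanh(\nu\rho)$, $b$, and $b$. Let $(h_1,h_2,h)$ be its unique fields with means $(0,0,\mu_0)$. By \eqref{eq:sumout}, the pair $(y_1,y_2)$ then has fields $h_1+f(h)$ and $h_2+f(h)$. Its means vanish if and only if these fields vanish. So $h$ exists, is unique, and is continuous in $(\nu,\theta,\rho)$. By \eqref{eq:field}, $|h|\le B+2b$.

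The next lemma shows that an unobserved $\nu$ can be exactly confounded with $\theta$.

\begin{lemma}\label{lem:mix}
There are $\theta_0\in(0,b]$, distinct rationals $\nu_1,\dots,\nu_9\in(-1,1)$, and a distribution $\bar q$ with the following property. Whenever $|\theta|\le\theta_0$ and $|\rho-\rho_0|\le\theta_0$, there is a probability vector $\{c_j(\theta,\rho)\}_{j\in[9]}$ such that
$$\sum_{j=1}^9c_j(\theta,\rho)\,q_{\nu_j,\theta,\rho}=\bar q.$$
\end{lemma}

For each $j\in[9]$, choose positive integers $L_{j,1}$ and $L_{j,-1}$ in the ratio $(1+\nu_j):(1-\nu_j)$. Let $L$ be a power of two exceeding all of them.

We encode Boolean formulas and their assignments as strings in $\{-1,1\}^k$. Unused positions of an assignment are required to equal $1$, so padding does not change the number of satisfying assignments. Let $p=2+6Lk$. Divide the entries $x_3,\dots,x_p$ of $x\in\{-1,1\}^p$ into $2L$ \emph{slots} indexed by $(w,l)\in\{-1,1\}\times[L]$. Each slot holds three strings of length $k$, and their entrywise product is the \emph{formula} of the slot. A \emph{solution} of $x$ is a triple $(w,l,\sigma)$ such that $\sigma$ satisfies the formula of slot $(w,l)$. We say that $x$ has \emph{type} $j$ if, for each $w$, it has exactly $L_{j,w}$ solutions with first entry $w$.

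By a \emph{random circuit} we mean an arbitrary distribution on deterministic circuits of a given size.

\begin{lemma}\label{lem:embed}
There is a constant $C_2$ such that, for every $a'>0$ and all sufficiently large $k$, there exist
\begin{itemize}
\item a $\theta_0$-pair $(\beta^0,\beta^1)$ with $p=2+6Lk$ and $k\le G\le k^{C_2}$,
\item a number $\rho$ with $|\rho-\rho_0|\le\theta_0$, and
\item a random circuit $\mathcal K$ of size polynomial in $k$,
\end{itemize}
with the following property. Let $\iota\in\{0,1\}$ and let $x$ have type $j$. Draw $(w,y_1,y_2,y_3)$ from $q_{\nu_j,\iota\theta_0x_2,\rho}$. Draw $(w,l,\sigma)$ uniformly from the solutions of $x$ with this $w$, and draw $\mathcal K$ independently. Then the law of $\mathcal K(x,w,l,\sigma,y_1,y_2,y_3)$ is within total variation distance $k^{-a'}$ of the law of $(Y\mid x)$ under $\beta^\iota$.
\end{lemma}

The circuit $\mathcal K$ is given one solution, but it is given neither $\iota$ nor $j$. The proof below combines this with a hybrid argument and the minimax argument familiar from \citet{Imp95}.\medskip

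\noindent\textbf{Proof of Theorem \ref{thm:hard}.} Choose $a'$ so that $(pk^{C_2})^a\le k^{a'-1}$ for large $k$. Take the pair from Lemma \ref{lem:embed} and its assumed test, with $n=(pG)^a$. Let $\mathcal D_0$ be any distribution on unsatisfiable formulas of length $k$. Let $\mathcal D_1$ be any distribution on formulas of length $k$ with exactly one satisfying assignment.

In \emph{experiment $\iota$}, we generate $n$ independent subjects as follows.
\begin{enumerate}
\item Set $x_1=1$, draw $x_2$ uniformly from $\{-1,1\}$, and draw $j$ with probability $c_j(\iota\theta_0x_2,\rho)$. For each sign $w'$, \emph{mark} a uniformly random set of $L_{j,w'}$ slots among $(w',1),\dots,(w',L)$.
\item Draw $(w,y_1,y_2,y_3)$ from $q_{\nu_j,\iota\theta_0x_2,\rho}$. Choose one marked slot $(w,l)$ with this $w$ uniformly, and call it \emph{exposed}.
\item Independently, draw the formula of each marked slot from $\mathcal D_1$ and that of every other slot from $\mathcal D_0$. Fill each slot with three strings, uniform subject to their product being its formula.
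\item Let $\sigma$ be the satisfying assignment of the exposed formula, and return $x$ and $Y=\mathcal K(x,w,l,\sigma,y_1,y_2,y_3)$.
\end{enumerate}

The resulting $x$ has type $j$ and determines the marks. Steps 2 and 3 are independent given step 1. By Lemma \ref{lem:embed}, the responses given $X$ are therefore within total variation distance $nk^{-a'}\le1/k$ of the model with parameter $\beta^\iota$.

Given $x_2$ and the formulas, the entries $x_3,\dots,x_p$ are uniform and pairwise independent. Hence $\E xx'=I$. By Hoeffding's inequality, all entries of $X'X/n-I$ are at most $1/(2p)$ in absolute value, except with probability $2p^2\exp\{-n/(8p^2)\}$. Since $n\ge p^3$, the design is regular with probability tending to one. For large $k$, uniformly in $(\mathcal D_0,\mathcal D_1)$, the probabilities that the test returns $1$ in the two experiments thus differ by at least $1/4$.

Now modify step 3 so that every slot except the exposed one receives a formula from $\mathcal D_0$. The output then depends on steps 1 and 2 only through $x_2$, $(w,y_1,y_2,y_3)$, and $l$. By Lemma \ref{lem:mix} and the symmetry of the marks, these three are independent, with laws uniform, $\bar q$, and uniform. The two modified experiments therefore have the same law. So for at least one $\iota$, the modification changes the probability that the test returns $1$ by at least $1/8$.

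For this $\iota$, make the modification in the $2Ln$ slots one at a time. Some single step changes the probability by at least $\epsilon_k=1/(16Ln)$. By averaging, we can fix all other random choices without reducing this change. These include the marks, the exposed slots, the other formulas, two of the three strings in each slot, the draws of $\mathcal K$, and the coins of the test. Under the fixed choices, the slot in question is marked and not exposed, since otherwise the step would have no effect. All assignments needed in step 4 are consequently constants.

The output of the test is now a deterministic function $g$ of the one remaining formula $\varphi$. It has a circuit of size at most $k^{C_3}$, where $C_3$ does not depend on $(\mathcal D_0,\mathcal D_1)$. After negating $g$ if necessary,
$$\E_{\mathcal D_1}g(\varphi)-\E_{\mathcal D_0}g(\varphi)\ge\epsilon_k.$$

Consider the finite zero-sum game in which one player chooses a circuit $g$ of this size, the other chooses an unsatisfiable $\varphi_0$ and a uniquely satisfiable $\varphi_1$, and the payoff is $g(\varphi_1)-g(\varphi_0)$. We have shown that every mixed strategy of the second player has a reply with payoff at least $\epsilon_k$. By the minimax theorem, some distribution on circuits satisfies $\E g(\varphi_1)-\E g(\varphi_0)\ge\epsilon_k$ for all such $(\varphi_0,\varphi_1)$.

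By Hoeffding's inequality and a union bound over the $2^k$ strings, some list of $O(k/\epsilon_k^2)$ circuits has average within $\epsilon_k/3$ of $\E g(\varphi)$ for every $\varphi$. Thresholding this average gives a circuit of polynomial size that accepts all uniquely satisfiable formulas and rejects all unsatisfiable ones.

Finally, \citet{VV86} give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Repeating it and fixing the random bits gives circuits of polynomial size for satisfiability. Hence $\NPP$. $\blacksquare$

\subsection{Proofs of lemmas in Section \ref{sec:hardmain}}

\noindent\textbf{Proof of Lemma \ref{lem:mix}.} Let $\mathcal V$ be the space of real functions $q(w,y_1,y_2,y_3)$ that are symmetric in $(y_1,y_2)$ and satisfy
$$\sum_{y_3}q(w,1,1,y_3)=\sum_{y_3}q(w,-1,-1,y_3)\quad(w=\pm1),\qquad \sum_{w,y}(y_3-\mu_0)q(w,y)=0.$$
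The symmetric functions have dimension $12$ and the three constraints are independent, so $\dim\mathcal V=9$. By \eqref{eq:sumout}, every $q_{\nu,\theta,\rho}$ belongs to $\mathcal V$. We show that the distributions $q_{\nu,0,\rho_0}$ span $\mathcal V$.

Fix $\nu$, and let $q_\pm$ be the probability that $y_1y_2=\pm1$. Write $J=J(h)$ and
$$z=\tanh h,\quad \bar b=\tanh2b,\quad z_\pm=\frac{z\pm\bar b}{1\pm\bar bz},\quad S=1-\bar b^2z^2,\quad D=\mu_0S-(1-\bar b^2)z.$$
Then $e^{2J}=\cosh(2b)\sqrt S$. Given $(w,y_1,y_2)$, the mean of $y_3$ is $z$ if $y_1\ne y_2$, and $z_\pm$ if $y_1=y_2=\pm1$. The mean constraint reads $q_-z+q_+(1-\bar b^2)z/S=\mu_0$. Since $0<(1-\bar b^2)/S<1$, it implies $z>\mu_0$, $D>0$, and
\begin{equation}\label{eq:ratio}
q_-:q_+=D:(z-\mu_0)S.
\end{equation}
We also have $q_+/q_-=e^{2J}(1+\nu\rho_0)/(1-\nu\rho_0)$. So $z$ determines $\nu$, and by continuity $z$ ranges over a nondegenerate interval.

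Consider the five functions
$$1(y_1\ne y_2),\quad y_31(y_1\ne y_2),\quad 1(y_1=y_2),\quad 2y_31(y_1=y_2=1),\quad 2y_31(y_1=y_2=-1),$$
and their five products with $(1-\rho_0wy_1y_2)/(1+\rho_0wy_1y_2)$. The ten expectations are
$$q_-(1,z),\qquad q_+(1,z_+,z_-),\qquad q_+e^{-2J}(1,z),\qquad q_-e^{2J}(1,z_+,z_-).$$
Let $\mathcal P_j$ denote the polynomials in $z$ of degree at most $j$. Evaluation at $z=\pm1/\bar b$ shows that $S$, $Sz_+$, and $Sz_-$ form a basis of $\mathcal P_2$. Divide the ten expectations by $q_-/D$ and use \eqref{eq:ratio}. As functions of $z$, they span
$$\{D\mathcal P_1+(z-\mu_0)\mathcal P_2\}+S^{-1/2}\{(z-\mu_0)S\mathcal P_1+D\mathcal P_2\}.$$

The polynomial $D$ has degree two. It equals $\mu_0\bar b^2(1-\mu_0^2)\ne0$ at $z=\mu_0$, and it is nonzero at the roots $\pm1/\bar b$ of $S$. The first space in braces is thus $\mathcal P_3$, of dimension four. The second is a direct sum of dimension five, since $D$ is coprime to $(z-\mu_0)S$ and cannot divide a nonzero element of $\mathcal P_1$. As $S$ has simple roots, $\sqrt S$ is not a rational function, so the total dimension is nine. The $q_{\nu,0,\rho_0}$ therefore span $\mathcal V$.

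Choose $\nu_1,\dots,\nu_9$ so that the $q_{\nu_j,0,\rho_0}$ form a basis. By continuity the $\nu_j$ can be taken rational. Let $\bar q$ be the average of this basis. For $(\theta,\rho)$ near $(0,\rho_0)$, the $q_{\nu_j,\theta,\rho}$ remain a basis, and the coordinates of $\bar q$ remain close to $1/9$. These coordinates sum to one because every distribution involved has total mass one. $\blacksquare$\medskip

\noindent\textbf{Proof of Lemma \ref{lem:embed}.} We construct an Ising distribution $P$ with explicit fields and show that it can be simulated as stated. We then show that its means nearly follow \eqref{eq:model}.\medskip

\noindent\emph{Step 1: encoding the solutions.} Take a circuit of AND and NOT gates, of size polynomial in $k$, with inputs $(x_3,\dots,x_p,w,l,\sigma)$, that accepts exactly the solutions. Give each wire $g$ a variable $z_g\in\{0,1\}$. Add up the penalties
$$z_1z_2-2(z_1+z_2)z_3+3z_3,\qquad(z_1+z_3-1)^2,\qquad1-z_{\rm out},$$
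using the first for each AND gate with inputs $z_1,z_2$ and output $z_3$, the second for each NOT gate, and the third for the output wire. The total is a nonnegative integer and vanishes exactly on accepting computations.

Introduce signs $U_0$ and $U_g$, and substitute $z_g=(1+U_0U_g)/2$. Up to an additive constant, $-4$ times the total penalty becomes
$$\mathcal H(U)=\sum_{g<g'}I_{gg'}U_gU_{g'},$$
with integer coefficients of polynomial size. Let $M$ be the number of signs. Write $U_m$ for the sign of the input wire $x_m$, and $U_*$ for that of $w$. Call $U$ \emph{valid} if its penalty is zero and $U_0U_m=x_m$ for $3\le m\le p$. A valid $U$ corresponds to exactly one solution of $x$ together with a choice of $U_0$, and $w=U_0U_*$.\medskip

\noindent\emph{Step 2: the graph and fields.} Let $t\le k$ be an integer chosen at the end. We use copies of one graph from Lemma \ref{lem:gadget}, called \emph{gadgets}, whose terminals are grouped into \emph{ports} of size $t$. Each port is used at most once. All couplings equal $b$ unless stated otherwise.
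\begin{itemize}
\item There is one gadget, called a \emph{hub}, for each of the $M$ signs.
\item An \emph{arm} is a chain of $k$ further gadgets starting from a hub. Consecutive gadgets are joined by a perfect matching between two ports. A second port of the last gadget is the \emph{tip}.
\item A \emph{link} of sign $\varsigma$ between two hubs consists of one arm from each, with tips $\tau$ and $\tau'$, and $t$ \emph{middle} responses. The $i$th middle response is joined to $\tau_i$ with coupling $b$ and to $\tau_i'$ with coupling $\varsigma b$.
\item A link is \emph{damped} by putting the field $B$ on each middle response, $-f(B)$ on each $\tau_i$, and $-\varsigma f(B)$ on each $\tau_i'$.
\end{itemize}
Join hubs $g$ and $g'$ by $M|I_{gg'}|$ undamped links with the sign of $I_{gg'}$. For $3\le m\le p$, also join hubs $0$ and $m$ by $M$ \emph{input links} of each sign, and damp those of sign $-x_m$.

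Attach one more arm to hub $0$ and one more to hub $*$. Join $Y_1$ to the first tip terminal of the former and $Y_2$ to that of the latter. Join $Y_3$ to $Y_1$ and $Y_2$. Join $Y_1$ to $Y_2$ with coupling $\theta=\iota\theta_0x_2$. Put the field $h$ on $Y_3$ and $-f(h)$ on $Y_1$ and $Y_2$, where $h$ is chosen in Step 5. Add an isolated response $Y_4$ with field $Bx_2$. All remaining fields are zero. Call this distribution $P$. Its graph has degrees at most $d$, and only the coupling $\theta$ depends on $(x,\iota)$.

The number $N$ of gadgets is polynomial in $k$ and does not depend on $t$. We use Lemma \ref{lem:gadget} with $\bar t=tN$ and $\epsilon=1/N$. Then $k\le G\le k^{C_2}$ for a constant $C_2$ that does not depend on $t$.

For the analysis, give each gadget a random \emph{phase}. Given all the responses, the phases are independent, and a gadget with terminal configuration $\tau$ has phase $U$ with probability $Q_U(\tau)/\{Q_1(\tau)+Q_{-1}(\tau)\}$. In an isolated gadget, $(\tau,U)$ then has probability within $e^{\pm\epsilon}$ of $Q_U(\tau)/2$, and the joint law is invariant under reversing all responses and the phase. We identify the hub phases with the signs of Step 1.\medskip

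\noindent\emph{Step 3: the phases encode a solution.} Let $\mathcal A$ be the event that the hub phases are valid and every gadget in an arm has the phase of its hub. We claim that $P(\mathcal A^c)\le CNe^{-ct}$ for large $t$.

Sum out the middle responses using \eqref{eq:sumout}. Then replace the terminal and phase law of each gadget by $Q_U(\tau)/2$, and delete $Y_1,Y_2,Y_3$. These changes alter the probability of any event concerning the phases by a factor of at most $e^{2N\epsilon+4b}=e^{2+4b}$.

Now the terminals can be summed out as well. A matching with coupling $J$ between gadgets with phases $U$ and $U'$ contributes a constant times $\exp\{tK(J)UU'\}$, where $K(J)=\artanh(m_0^2\tanh J)$. Put $K_0=K\{J(0)\}$ and $K_1=K\{J(B)\}$, so that $0<K_1<K_0<K(b)$.

Suppose two consecutive phases along an arm differ, counting the hub as its start. Reverse all phases in that arm beyond the disagreement. This map is injective, and it multiplies the weight by at least $\exp[2t\{K(b)-K_0\}]$. Hence the probability of any such disagreement is at most $Ne^{-ct}$. If there is none, the hub phases have weights proportional to
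$$\exp\Big[Mt\Big\{K_0\mathcal H(U)+(K_0-K_1)\sum_{m=3}^px_mU_0U_m\Big\}\Big].$$
Since $x$ has a solution, the expression in braces is maximized exactly by the valid $U$. Every other $U$ falls short by at least $\min\{4K_0,2(K_0-K_1)\}$. The invalid $U$ thus have total probability at most $2^Me^{-cMt}\le2e^{-ct}$. This proves the claim.\medskip

\noindent\emph{Step 4: the arms remove residual dependence.} The error in Lemma \ref{lem:gadget} is a fixed negative power of $G$, which a test with a larger polynomial sample size could detect. The arms make the dependence that matters exponentially small.

For a positive matrix $W$, let $\Delta(W)$ be the largest log odds ratio of its $2\times2$ submatrices. By the theorem of \citet{Birkhoff57}, $\tanh\{\Delta(W)/4\}$ is the contraction coefficient of $W$ in Hilbert's projective metric. It is therefore submultiplicative under matrix products.

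Consider an arm whose phases all equal $1$. Let $\Pi(\tau,\tau')$ be its total weight when the hub port equals $\tau$ and the tip equals $\tau'$, excluding any fields on the tip. Then $\Pi=(EW)^k$. Here $E(\tau,\tau')=\exp(b\sum_i\tau_i\tau_i')$, and $W(\tau,\tau')$ is the probability that an isolated gadget has phase $1$ and that its two ports equal $\tau$ and $\tau'$. Since $W(\tau,\tau')$ is within $e^{\pm\epsilon}$ of $Q_1(\tau)Q_1(\tau')/2$, we have $\Delta(W)\le4\epsilon$. Thus $\tanh\{\Delta(\Pi)/4\}\le\epsilon^k\le2^{-k}$, and $\Delta(\Pi)\le8\cdot2^{-k}$.

Let $\pi$ be one fixed row of $\Pi$, normalized to sum to one. By the bound on $\Delta(\Pi)$, there is a positive function $\Pi_0$ such that
\begin{equation}\label{eq:rankone}
\Big|\log\frac{\Pi(\tau,\tau')}{\Pi_0(\tau)\pi(\tau')}\Big|\le8\cdot2^{-k}\quad\text{for all }\tau,\tau'.
\end{equation}
As $\pi$ is a positive combination of the rows of $W$, it is within $e^{\pm2\epsilon}$ of $Q_1$. Hence $\rho_1=\tanh(b)\sum_\tau\tau_1\pi(\tau)$ tends to $m_0\tanh b$ as $k\to\infty$. We set $\rho=\rho_1^2$, so that $|\rho-\rho_0|\le\theta_0$ for large $k$.

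An arm with common phase $U$ has weight $\Pi(U\tau,U\tau')$. Define $\tilde P$ by restricting $P$ to $\mathcal A$, replacing each such weight by $\Pi_0(U\tau)\pi(U\tau')$, and normalizing. We keep unchanged the conditional law of the inside of each arm given its phase, hub port, and tip. By Step 3 and \eqref{eq:rankone}, the total variation distance between $P$ and $\tilde P$ is at most
$$\delta=CN(e^{-ct}+2^{-k}).$$

\noindent\emph{Step 5: simulating $\tilde P$.} Given the hub phases, the weight under $\tilde P$ factors over the following blocks: each hub; the two tips and middle responses of each link; the two remaining tips together with $(Y_1,Y_2,Y_3)$; and $Y_4$. We compute the total weight of each.

By symmetry, the total weight of a hub, including its factors $\Pi_0$, does not depend on its phase. By \eqref{eq:sumout}, a link between phases $U$ and $U'$ has total weight proportional to
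$$\sum_{\tau,\tau'}\pi(\tau)\pi(\tau')\exp\Big(\varsigma UU'J\sum_i\tau_i\tau_i'\Big),$$
where $J=J(B)$ if the link is damped and $J=J(0)$ otherwise. This is a positive function of the sign $\varsigma UU'$. For undamped links it can be written as $c'\exp(K'\varsigma UU')$, with the same $c'$ and $K'$ for all of them.

The links representing $\mathcal H$ therefore contribute a constant times $\exp\{MK'\mathcal H(U)\}$, which is the same for all valid $U$. The input links also contribute the same amount for all valid $U$, because $U_0U_m=x_m$. Summing out the last two tips, we find that $(U,y_1,y_2,y_3)$, with $U$ valid, has probability proportional to
\begin{equation}\label{eq:output}
(1+\rho_1U_0y_1)(1+\rho_1U_0wy_2)\exp\{\theta y_1y_2+y_3(h+by_1+by_2)-f(h)(y_1+y_2)\}.
\end{equation}

Now choose $h=h(\nu_j,\theta,\rho)$. Summing the product of the first two factors over $U_0$ gives $2(1+\rho wy_1y_2)$. The number of solutions with first entry $w$ is proportional to $1+\nu_jw$. So $(w,y_1,y_2,y_3)$ has law $q_{\nu_j,\theta,\rho}$. Given these variables, the solution is uniform among those with first entry $w$, and the law of $U_0$ depends only on $(w,y_1,y_2)$.

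The circuit $\mathcal K$ draws $U_0$ and obtains all hub phases by evaluating the circuit of Step 1 on $(x,w,l,\sigma)$. It then fills in the remaining responses piece by piece. The conditional law of each piece is determined by a short key:
\begin{itemize}
\item for a hub, its phase;
\item for the tips and middle responses of a link, the two phases and whether it is damped;
\item for each of the two remaining tips, its phase and the value of $y_1$ or $y_2$;
\item for the inside of an arm, its phase, hub port, and tip;
\item for $Y_4$, the value of $x_2$.
\end{itemize}
None of these laws depends on $\iota$ or $j$, and each key takes at most $8\cdot4^t$ values. For $U_0$ and for every piece, the random circuit stores one independent draw for each value of the key, and it looks up the one required. It simulates $\tilde P$ exactly, and its size is polynomial in $G$ and $4^t$.\medskip

\noindent\emph{Step 6: the means follow the marginal model.} By \eqref{eq:sumout}, summing the middle responses, $Y_3$, and $Y_4$ out of $P$ leaves an Ising distribution with zero fields. Under $P$, all the other responses thus have mean exactly zero. So does each middle response of an undamped link, since its conditional mean is an odd function of its two neighbors. The mean of $Y_4$ is $\tanh(Bx_2)$.

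Under $\tilde P$, the mean of $Y_3$ is $\mu_0$. Summing \eqref{eq:output} over $y_3$ gives a function invariant under reversing $(U_0,y_1,y_2)$, so $U_0$ is uniform. Every damped link has $\varsigma U_0U_m=-1$. Its pair $(\tau,\varsigma\tau')$ consequently has one fixed law, invariant under reversal, whatever $x$ and $\iota$ are. The mean of its $i$th middle response is thus a fixed number $\mu_i^\circ$. This number is a convex combination of $\tanh B$ and $\{\tanh(B+2b)+\tanh(B-2b)\}/2$, so $0<\mu_i^\circ\le\tanh B$.

Define $\eta$ by $x'\eta_3=B$, $x'\eta_4=Bx_2$, and
$$x'\eta_u=\frac{1-\varsigma x_m}{2}\artanh\mu_i^\circ$$
when $u$ is the $i$th middle response of an input link of sign $\varsigma$ between hubs $0$ and $m$. Set all other $\eta_u$ to zero. Let $x'\gamma_{12}^\iota=\iota\theta_0x_2$, and let the other columns of $\gamma^\iota$ contain the fixed couplings of Step 2 as intercepts. The parameters $\beta^\iota=(\eta,\gamma^\iota)$ form a $\theta_0$-pair.

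Let $P^\dagger$ be the law of $(Y\mid x)$ under $\beta^\iota$. The distributions $P$ and $P^\dagger$ have the same couplings. Their mean vectors $\mu^P$ and $\mu^\dagger$ differ by at most $2\delta$ in every entry. Their field vectors $h^P$ and $h^\dagger$ have bounded entries, by construction and by \eqref{eq:field}. Hence
$${\rm KL}(P\,\|\,P^\dagger)+{\rm KL}(P^\dagger\,\|\,P)=(h^P-h^\dagger)'(\mu^P-\mu^\dagger)\le CG\delta.$$
By Pinsker's inequality, the responses under $\tilde P$ are within total variation distance $\delta+C(G\delta)^{1/2}$ of $P^\dagger$.

Finally, take $t=\lceil C_4\log k\rceil$ with $C_4$ large enough in terms of $a'$. For all large $k$ we have $t\le k$, the last distance is at most $k^{-a'}$, and $4^t$ is polynomial in $k$. $\blacksquare$

\end{document}
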